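# Tight Quasi-Polynomial Bounds for Planning with an Imperfect Value Function in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much simulation is needed to repair an imperfect value function. The planner has a simulator for a KL-regularized Markov decision process with horizon $H$ and an arbitrary state space, together with a function that is within $\delta$ of the optimal value at every state. For deterministic transitions, backtracking removes the error at polynomial cost. For stochastic transitions, the known planners need exponentially many calls in $H$.

We propose the Penalized Lifting planner, which samples the optimal policy exactly and estimates the optimal value without bias. For constant $\delta$ it makes $H^{O(\log H/\log\log H)}$ calls in expectation. We prove that $H^{\Omega(\log H/\log\log H)}$ calls are necessary, even with two actions and even to reduce the error by a factor of four at a single state. The bounds match up to a constant in the exponent for every $\delta$ between $1/H$ and $\log H$. They also determine the complexity of regularized average-cost planning with bounded bias span.

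## 1 INTRODUCTION

Learned value functions guide search in game playing, control, and generation with language models. A learned function is never exact, and acting greedily lets its errors add up over the horizon (Singh and Yee, 1994). One would like to remove these errors by spending simulation at decision time.

In KL-regularized problems with deterministic transitions, this is cheap. The exponentiated value is a partition function on a tree, and the walk of Sinclair and Jerrum (1989) turns a polynomial-factor approximation of it into an arbitrarily accurate one in polynomial time. The argument fails when the environment is random, as it is for an agent that calls tools or talks to a user. The Bellman equation then averages exponentials over actions but averages values over next states, so the value is no longer a log-partition function. To our knowledge, neither a subexponential planner nor a superpolynomial lower bound was known in this setting.

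We show that the answer is governed by the exponent
$$
D=\frac{\log H}{\log y},\qquad y=2+\frac{\log H}{\delta},
$$
where $\delta\in[1/H,\log H]$ is the error of the given value function in units of the temperature.

Our contributions are as follows:

- We give a planner that draws an exactly optimal action, or an unbiased value estimate, with $H^{O(D)}$ expected calls. It estimates the value to accuracy $\varepsilon$ with $(\delta/\varepsilon)^2H^{O(D)}$ calls (Theorem 1).
- We prove a lower bound of $(\delta/\varepsilon)^2H^{\Omega(D)}$ (Theorem 2). Polynomial planning is therefore possible only when $\delta\le H^{-\Omega(1)}$.
- We show that estimating the optimal regularized average cost, under a bounded bias span, takes $\exp\big(\Theta(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))\big)$ calls (Corollary 1).

## 2 RELATED WORKS

### 2.1 Planning and Imperfect Value Functions

The closest results concern deterministic transitions. Rohatgi et al. (2025) adapt the Sinclair–Jerrum walk to decoding with an imperfect process verifier and show that backtracking prevents error amplification. Golowich et al. (2026) prove a nearly quadratic query lower bound for this kind of sampling. Our lower bound shows that the polynomial guarantees have no extension to stochastic transitions.

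For stochastic transitions, sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in the horizon. Grill et al. (2019) obtain $\tilde O(\varepsilon^{-4})$ calls under entropy regularization, and Dam (2026) studies a second-order variant. Beck et al. (2023) and Meunier et al. (2025) use multilevel Monte Carlo. These works hold the discount factor fixed. Placing a value function at the leaves of the search helps only through discounting, so it does not remove the exponential dependence on the horizon.

### 2.2 Duality and Exact Simulation

Our relaxation step with $\rho=0$ is an entropic form of information relaxation (Rogers, 2007; Brown et al., 2010). Such bounds are iterated by Goldberg and Chen (2018) for optimal stopping and by Chen et al. (2020) for dynamic programs.

The implementation uses the linear Bernoulli factory of Huber (2016a), Poisson coins (Beskos et al., 2006), and Bernoulli races (Dughmi et al., 2017). Log-partition functions are estimated by thermodynamic integration (Gelman and Meng, 1998), in the unbiased single-draw form that Adibi et al. (2025) use inside a cumulative sum. Representing a semilinear equation by votes on a branching tree is due to Etheridge et al. (2017) and An et al. (2023). The truncation argument in Lemma 5 is standard in perfect simulation (Huber, 2016b). The main new ingredients are the lifting step and the lower-bound construction.

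## 3 PROBLEM FORMULATION

The states are divided into layers $1,\dots,H$, followed by a terminal state $\partial$. The state and action spaces are standard Borel, and all functions are bounded and measurable. Let $\tau(s)$ be the number of steps remaining at $s$.

A *call* is either a draw from a reference policy $\mu(\cdot\mid s)$ or a simulator query. A query at $(s,a)$ returns an independent cost and next state $(c,s')$. The planner may make calls at its input state and at any state returned earlier.

Write $\bar c(s,a)=\mathbb E c$ and $Pf(s,a)=\mathbb Ef(s')$. For a policy $\pi$ and a function $F(s,a)$, define
$$
\mathcal M_\pi F(s)=-\log\mathbb E_{a\sim\pi(\cdot\mid s)}e^{-F(s,a)},\qquad \pi[F](da\mid s)\propto e^{-F(s,a)}\pi(da\mid s).
$$
The objective is the expected sum of $c+\mathrm{KL}(\pi(\cdot\mid s)\,\|\,\mu(\cdot\mid s))$ along the trajectory. Its optimal value and policy satisfy
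$$
V=\mathcal M_\mu(\bar c+PV),\qquad V(\partial)=0,\qquad \pi^*=\mu[\bar c+PV].
$$

### 3.1 Imperfect Value Functions

The planner can evaluate a function $\hat V$ with $\hat V(\partial)=0$. It knows $\delta$ and $A,B\ge1$ such that
$$
|\hat V-V|\le\delta,\qquad \frac{d\pi^*}{d\mu}\le A,\qquad |c+\hat V(s')-\hat V(s)|\le B. \tag{1}
$$
The second condition concerns a single step. It always holds when $\mu$ is uniform on $A$ actions. The density of a whole optimal trajectory relative to $\mu$ may be exponential in $H$.

Replacing $c$ by $c+\hat V(s')-\hat V(s)$ preserves $\pi^*$ and replaces $V$ by $V-\hat V$ (Ng et al., 1999). We therefore assume from now on that $\hat V=0$, $|V|\le\delta$ and $|c|\le B$.

Throughout, $H$ exceeds a sufficiently large absolute constant and $1/H\le\delta\le\log H$. Thus $y\ge3$ and $1/2\le D\le\log H$. The notation $\mathrm{poly}(H)$ means $H^{O(1)}$ with an absolute constant.

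### 3.2 Bellman Residuals

For a candidate $U$ with $U(\partial)=0$, define its policy, residual and gap by
$$
\pi_U=\mu[\bar c+PU],\qquad r=\mathcal M_\mu(\bar c+PU)-U,\qquad \Delta=V-U.
$$
Put $P_Uf(s)=\mathbb E_{a\sim\pi_U}Pf(s,a)$. For a new candidate $U^+=U+E$, direct substitution gives
$$
\pi_{U^+}=\pi_U[PE],\qquad r^+=r-E+\mathcal M_{\pi_U}(PE). \tag{2}
$$
Taking $E=\Delta$ and applying Jensen's inequality gives
$$
\Delta=r+\mathcal M_{\pi_U}(P\Delta)\le r+P_U\Delta. \tag{3}
$$
Taking $E=-\log Z$, where $Z>0$ and $Z(\partial)=1$, and applying Jensen's inequality gives
$$
r^+\ge r-\log\frac{P_UZ}{Z}. \tag{4}
$$
We use two further facts. If $r\ge0$ everywhere, backward induction in (3) shows that $0\le r\le\Delta$. Subtracting $\theta\tau$ from $U$ adds $\theta$ to $r$ and leaves $\pi_U$ unchanged.

## 4 PROPOSED ALGORITHM

The planner builds a sequence of candidates, each stored as a randomized program. An *estimator* of a function is a program whose output has exactly the right mean at every input. It has *range* $M$ if its outputs lie in $[-M,M]$. A *coin* is an estimator with values in $\{0,1\}$.

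We say that $U$ is *represented at cost $C\ge1$* if we have an exact sampler for $\pi_U$ and estimators of $U$ and $r$, each making at most $C$ expected calls at every state. Both updates below have the form $U^+=U-\log Z$.

**Lifting.** Set $m=8+\lfloor y^{1/5}\rfloor$ and $\eta=1/(8m)$, and define $\lambda$ by $(1-\eta)^\lambda=1/m$. Consider the increasing maps of $[0,1]$ into itself
$$
v_+(x)=x+\frac{1-x^m}{m},\qquad v_-(x)=x-\frac{1-(1-x)^m}{m}.
$$
Given a function $h\ge0$ with $r+h\ge0$, define the rates
$$
a_+=\frac{m(1-\eta)(r+h)}{\eta},\qquad a_-=\frac{(m-1)h}{\eta}.
$$
Starting from $u_0=0$, define $u_{i+1}$ backward over the layers by $u_{i+1}(\partial)=0$ and
$$
u_{i+1}=\frac{P_Uu_{i+1}+a_+v_+(u_i)+a_-v_-(u_i)}{1+a_++a_-}. \tag{5}
$$
The update $\mathrm{Lift}(U,h)$ uses $Z=1-\eta u_{2m^2}$.

**Relaxation.** For $\rho\ge0$, the update $\mathrm{Relax}(U,\rho)$ uses $Z(\partial)=1$ and
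$$
Z=\frac{e^{-r}P_UZ+\rho e^{U}}{1+\rho}. \tag{6}
$$

**Algorithm 1: Penalized Lifting**

1. If $\delta\ge1/\log H$:
   - Set $R=\delta+\eta+3(\log H)/\lambda$ and $K=\lfloor 2(R+\delta)/\eta\rfloor-1$.
   - Set $U=-R$ on all nonterminal states.
   - For $j=1,\dots,K$, set $U\gets\mathrm{Lift}\big(U,\ 2\delta e^{-\lambda(U+R)}+jH^{-3}\big)$.
   - Set $U\gets U-\tau/(2H)$ and $G=3/5$.
2. If $\delta<1/\log H$:
   - Set $U=0$ and $\alpha=2\delta$.
   - While $\alpha>\delta/H$, set $U\gets\mathrm{Relax}(U,16\alpha)$ and $\alpha\gets48\delta\alpha$.
   - Set $U\gets U-\delta\tau/H$ and $G=3\delta$.
3. While $G>H^{-3}$, set $U\gets\mathrm{Relax}(U-H^{-5}\tau,0)$ and $G\gets G^2$.
4. Remove the remaining error by the recursion of Lemma 5.

Step 1 is the central one. It allows the residual to be negative, by an amount that decays exponentially as $U$ rises. Each lift reduces the worst-case gap by $\eta/2$, which corresponds to a factor of about $\sqrt m$ in this allowance. Changing the policy multiplies the cost by $\mathrm{poly}(H)$, but a lift changes it only once. All the nonlinear work in (5) is done under a fixed policy.

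## 5 THEORETICAL ANALYSIS

We first bound the cost of an update, then count the updates, and finally prove the lower bound. All proofs are in the supplementary materials.

### 5.1 Unbiased Estimation

A bias in the residual would be summed over $H$ steps in every update. The following tools avoid bias altogether.

**Lemma 1.** *Let $X\in[-M,M]$ have mean $x$, and let $0<\theta\le1$. All counts below are expectations.*

*(a) If $x$ is known to lie in $[x_0,x_1]\subseteq[-M,M]$, then $O((M+1)^2/\theta^2)$ copies of $X$ give an estimator of $x$ with values in $\{x_0-\theta,x_1+\theta\}$.*

*(b) If $X\ge0$, then $M$ copies give a coin with mean $e^{-x}$. If only $x\ge\theta$ is known, $O((M+1)^3/\theta^2)$ copies suffice.*

*(c) If $x\in[1/3,3]$, then $O((M+1)^2)$ copies give an estimator of $\log x$ of range $O(1)$.*

*(d) Suppose $F$ has an estimator with values in $[0,M]$. For $t\in[0,1]$, we can sample $\pi[tF]$ using at most $e^{\mathcal M_\pi F}$ draws from $\pi$ and $Me^{\mathcal M_\pi F}$ estimates of $F$. One such sample and one more estimate give an estimator of $\mathcal M_\pi F$ with values in $[0,M]$.*

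**Lemma 2.** *The candidate $U=0$ is represented with range $2\delta+1$ at cost $O(AB^5H^4)$.*

*Suppose $U$ is represented with range $M\le H$ at cost $C$. Suppose also that $Z\in[1/e,e]$, with $Z(\partial)=1$, has an estimator of range $\mathrm{poly}(H)$ and cost $C'$. Then $U-\log Z$ is represented with range $M+4$ at cost $\mathrm{poly}(H)(C+C')$.*

In the next three lemmas, $U$ is represented with range at most $H$ at cost $C$.

### 5.2 Controlling the Residual

**Lemma 3.** *Suppose $\Delta\le G$ for some $G\ge\eta$, and $r+h\ge H^{-3}$ for some $h\ge0$. Then $U^+=\mathrm{Lift}(U,h)$ satisfies*
$$
U^+\ge U,\qquad \Delta^+\le G-\eta/2,\qquad r^+\ge-he^{-\lambda(U^+-U)}.
$$
*If $h$ has a nonnegative estimator of range $\mathrm{poly}(H)$ and cost $\mathrm{poly}(H)C$, then $Z$ has an estimator of range $1$ and cost $m^{2m^2}\mathrm{poly}(H)C$.*

Our choice of $m$ makes $m^{2m^2}=\mathrm{poly}(H)$ when $\delta\ge1/\log H$. For smaller $\delta$, the linear update (6) suffices.

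**Lemma 4.** *Let $U^+=\mathrm{Relax}(U,\rho)$.*

*(a) Suppose $\delta\le1/100$, $|\Delta|\le2\delta$, $r\ge-\alpha$ with $H^{-2}\le\alpha\le2\delta$, and $\rho=16\alpha$. Then $|\Delta^+|\le2\delta$ and $r^+\ge-48\delta\alpha$.*

*(b) Suppose $r\ge H^{-5}$, $\Delta\le G\le1$, and $\rho=0$. Then $r^+\ge0$ and $\Delta^+\le G^2/2$.*

*In both cases $Z\in[1/e,e]$, and $Z$ has an estimator of range $O(H)$ and cost $\mathrm{poly}(H)C$.*

### 5.3 Number of Simulator Calls

Once the gap is small enough, it can be estimated by a recursion that calls itself only rarely.

**Lemma 5.** *If $r\ge0$ and $\Delta\le H^{-3}$, then at cost $\mathrm{poly}(H)C$ we obtain an exact sampler for $\pi^*$ and an estimator of $\Delta$ of range $1$.*

**Theorem 1.** *Under (1), at any state $s$, Algorithm 1 gives an exact sample from $\pi^*(\cdot\mid s)$ and an unbiased estimate of $V(s)$ lying within $2\delta$ of $\hat V(s)$. Each uses at most*
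$$
AB^5H^{O(D)}
$$
*calls in expectation. The average of $\lceil8(\delta/\varepsilon)^2\log(2/\zeta)\rceil$ such estimates is within $\varepsilon$ of $V(s)$ with probability at least $1-\zeta$.*

### 5.4 Lower Bound

The hard instances hide whether a random walk is steered by the agent or by nature. The actions are $\pm1$ and $\mu$ is uniform. Suppose $D\ge10$, and set
$$
k=\lfloor D/10\rfloor,\qquad g=\frac{\delta}{\log H},\qquad L=\lfloor H^{2/5}\rfloor,\qquad n=\lfloor H^{1/12}\rfloor.
$$

A *stage of type* $b\in\{0,1\}$ lasts $L$ steps and has no costs. Each of its states carries a fresh uniform key $\omega\in\{\pm1\}$, and each step produces a sign. If $b=1$, the sign is $a\omega$, where $a$ is the action. If $b=0$, it is a fresh uniform sign. The last transition outputs the bit $\mathbf 1\{S\ge\Theta\}$. Here $S$ is the sum of the $L$ signs and $\Theta$ is a fresh uniform variable on $[-n^2/2,n^2/2]$.

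A *level-0 gadget of type $b$* is one step with cost $g(1-b)$. A *level-$(j+1)$ gadget of type $b$* consists of $J_j$ consecutive blocks. Each block is a stage of type $b$, followed by a level-$j$ gadget whose type is the output of that stage.

The initial state $s_1$ leads, under either action, to a level-$k$ gadget whose type is Bernoulli$(p)$. Idle steps fill the rest of the horizon. A state records its layer, the types of the unfinished gadgets, the running sum and the key.

**Lemma 6.** *The integers $J_j$ can be chosen so that the following hold.*

- *The construction fits in $H$ steps.*
- *The values of the two level-$k$ gadgets differ by $\Gamma\in[\delta,\delta+g]$.*
- *On each layer, $V$ lies in an interval of length $2\delta$ that does not depend on $p$.*

After the states are renamed at random, a planner only grows a tree of anonymous nodes, one edge per query, and observes costs. Each edge that enters a level-$j$ gadget carries a *level-$j$ bit*, namely the type of that gadget. A *level-$j$ reader* may grow the tree for free and read level-$j$ bits, and it observes nothing else.

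**Lemma 7.** *For $j<k$, every level-$j$ reader can be simulated exactly by a level-$(j+1)$ reader, without knowledge of $p$. The expected number of distinct bits read is multiplied by at most $3/n$.*

**Theorem 2.** *Let $0<\varepsilon\le\delta/4$. Consider finite instances with two actions, uniform $\mu$, $\hat V=0$, $|V|\le\delta$ and $|c|\le4\delta$. Any planner that estimates $V(s_1)$ to within $\varepsilon$ with probability at least $3/4$ on all of them has worst-case expected number of calls at least*
$$
(\delta/\varepsilon)^2H^{D/300}.
$$

**Remark 1.** For $A,B\le\mathrm{poly}(H)$, the two theorems give the following cost of reaching accuracy $\delta/4$. With deterministic transitions and costs, and polynomially many actions, all three regimes are polynomial.

| Error $\delta$ | Number of calls |
|---|---|
| $H^{-a}$, for fixed $0<a\le1$ | $H^{\Theta(1/a)}$ |
| constant | $H^{\Theta(\log H/\log\log H)}$ |
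| $\log H$ | $H^{\Theta(\log H)}$ |

We do not determine the constant in the exponent.

### 5.5 Average-Cost Planning

When the bias function is bounded, no learned value function is needed. Consider a stationary process with $|c|\le B$ whose optimality equation
$$
\rho^*+\psi=\mathcal M_\mu(\bar c+P\psi)
$$
has a solution with $|\psi|\le\Lambda$. The number $\rho^*$ is the optimal regularized average cost.

**Corollary 1.** *Fix $B,\Lambda>0$. As $\varepsilon\to0$, the worst-case number of calls needed to estimate $\rho^*$ to within $\varepsilon$ with probability $3/4$ is*
$$
\exp\left(\Theta\left(\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\right).
$$

By comparison, sparse sampling needs a lookahead of order $1/\varepsilon$, and its cost is exponential in $1/\varepsilon$.

# SUPPLEMENTARY MATERIALS

Every invocation of a subroutine uses fresh randomness. Its total expected cost is therefore at most the expected number of invocations times its worst-case expected cost.

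## A Proof of Lemma 1

We use the following theorem of Huber (2016a). If $C\ge1$ and $Cp\le1-\xi$ for a known $\xi>0$, then at most $9.5C/\xi$ expected flips of a coin with mean $p$ give a coin with mean $Cp$.

**(a)** Put $M'=M+1$. One copy of $X$ gives a coin with mean $(x+M')/(2M')$. Scale it to mean $(x+M')/(x_1+\theta+M')$. Take the complement, and scale that to mean
$$
\frac{x_1+\theta-x}{x_1-x_0+2\theta}.
$$
In both scalings, $C\ge1$ and $C/\xi\le2M'/\theta$. Return $x_0-\theta$ on heads and $x_1+\theta$ on tails.

**(b)** Flip a Poisson$(M)$ number of coins with mean $x/M$. All of them are tails with probability $e^{-x}$. For the second statement, first apply (a) on $[\theta,M]$.

**(c)** We may assume $M\ge3$. Part (a) with $\theta=1/6$ gives a coin with mean $p=(19/6-x)/3$. We have
$$
\log x=\log\frac{19}{6}-\sum_{j\ge1}\frac{(18/19)^j}{j}p^j.
$$
The coefficients in the sum add up to $\log19$. Draw $j$ with probability proportional to its coefficient, and flip $j$ coins. Return $\log(19/6)$, minus $\log19$ if all are heads. The mean of $j$ is $O(1)$.

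**(d)** Propose $a\sim\pi$ and accept it with probability $e^{-tF(s,a)}$, using (b). Since $F\ge0$, the acceptance probability is at least $e^{-\mathcal M_\pi F}$. Differentiating $\mathcal M_\pi(tF)$ in $t$ gives
$$
\mathcal M_\pi F=\int_0^1\mathbb E_{a\sim\pi[tF]}F\,dt. \tag{7}
$$
Draw $t$ uniformly, draw $a\sim\pi[tF]$, and return a fresh estimate of $F(s,a)$. ∎

## B Proof of Lemma 2

The bound $d\pi^*/d\mu\le A$ says that $\bar c+PV-V\ge-\log A$. Hence $\bar c\ge-\ell$, where $\ell=\min\{B,\log A+2\delta\}$. The residual of $U=0$ is $\mathcal M_\mu\bar c$. It differs from $V$ by at most $\delta$, so it lies in $[-2\delta,2\delta]$.

Let $F=\bar c+\ell+1\in[1,2B+1]$. Lemma 1(a) gives an estimator of $F$ with values in $[0,2B+2]$ at cost $O(B^2)$. Also,
$$
e^{\mathcal M_\mu F}\le Ae^{4\delta+1}\le eAH^4.
$$
Lemma 1(d) thus samples $\pi_0=\mu[F]$ and estimates the residual, with range $O(B)$, at cost $O(AB^3H^4)$. Another application of Lemma 1(a) reduces the range to $2\delta+1$, at a further factor $O(B^2)$.

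For the second statement, Lemma 1(c) and (a) give an estimator of $E=-\log Z$ of range $2$. Evaluating it at a simulated next state estimates $PE$. Apply Lemma 1(d) to $\pi_U$ and $F=PE+2$, and use (2). ∎

## C Proof of Lemma 3

Write $u=u_{2m^2}$ and $E=-\log(1-\eta u)$. Each $u_i$ takes values in $[0,1]$, so $E\ge\eta u\ge0$.

**The residual.** The maps $v_\pm$ are increasing and $u_1\ge u_0$, so $u_{i+1}\ge u_i$ for all $i$. Replacing $u_i$ by $u_{i+1}$ on the right of (5) gives
$$
\eta(u-P_Uu)\le(1-\eta)(r+h)(1-u^m)-\Big(1-\frac1m\Big)h\big(1-(1-u)^m\big).
$$
Since $1-\eta\le Z\le1$, inequality (4) and $\log x\le x-1$ yield
$$
r^+\ge r-\frac{\eta(u-P_Uu)}{Z}\ge-h\Big[\frac1m+\Big(1-\frac1m\Big)(1-u)^m\Big]. \tag{8}
$$

Let $J$ be Poisson$(\log m)$ conditioned to be positive. Then $\mathbb EJ=m\log m/(m-1)\le m$. For $x\in[0,1]$, Jensen's inequality gives
$$
\frac{m^x-1}{m-1}=\mathbb Ex^J\ge x^m.
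$$
Taking $x=1-u$ shows that the bracket in (8) is at most
$$
m^{-u}=(1-\eta)^{\lambda u}\le(1-\eta u)^\lambda=e^{-\lambda E}.
$$

**The gap.** Put $\kappa=1-1/(2m)$ and
$$
w=\frac12-\frac{\kappa(G-\Delta)}{\eta},\qquad z_i=w-\frac12+\frac{i}{4m^2}\quad(0\le i\le2m^2).
$$
Then $z_i\le w\le1/2$, and $w(\partial)\le0$ because $G\ge\eta$. By (3), $z_i-P_Uz_i\le\kappa r/\eta$.

We prove $u_i\ge z_i$ by induction on $i$. It holds for $i=0$. If it holds for $i$, then
$$
v_+(u_i)\ge v_+(\max\{z_i,0\})\ge z_i+\frac{1-2^{-m}}m,\qquad v_-(u_i)\ge z_i-\frac1m.
$$
At $\partial$ we have $u_{i+1}=0\ge z_{i+1}$. Suppose $u_{i+1}\ge z_{i+1}$ on the next layer. On the current layer, (5) and $r=(r+h)-h$ give
$$
\begin{aligned}
\eta(1+a_++a_-)(u_{i+1}-z_{i+1})\ge{}&(r+h)\Big[(1-\eta)\Big(1-2^{-m}-\frac1{4m}\Big)-\kappa\Big]\\
&+h\Big[\kappa-\Big(1-\frac1m\Big)\Big(1+\frac1{4m}\Big)\Big].
\end{aligned}
$$
The first bracket is nonnegative because $2^{-m}\le\eta=1/(8m)$. The second is at least $1/(4m)$. This completes the induction.

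Hence $u\ge w$, and
$$
\Delta^+\le\Delta-\eta w=\Delta+\kappa(G-\Delta)-\frac\eta2\le G-\frac\eta2.
$$

**The cost.** Since $r+h\ge H^{-3}$, Lemma 1(a) gives a nonnegative estimator of $r+h$. For some $M=\mathrm{poly}(H)$, we therefore have coins with means $1/M$, $a_+/M$ and $a_-/M$, each of cost $\mathrm{poly}(H)C$. Repeatedly flip a uniformly chosen one of these coins until it shows heads. This race takes at most $3M$ expected flips. It selects *move*, *up* or *down* with probabilities proportional to $1$, $a_+$ and $a_-$.

To flip a coin with mean $u_{i+1}(s)$, run the race at $s$ and act as follows.

- On *move*, take one step under $\pi_U$ and repeat from the new state. Return tails on reaching $\partial$.
- On *up*, flip $m$ coins with mean $u_i$ at the current state. Turn one tail into a head if there is one, and return a uniformly chosen coin. Its mean is $v_+(u_i)$.
- On *down*, do the same but turn one head into a tail if there is one. The mean is $v_-(u_i)$.

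This procedure realizes (5). It runs at most $H$ races and makes at most $m$ recursive calls. The recursion has depth $2m^2$, which gives the stated cost. ∎

## D Proof of Lemma 4

For $G\ge\sup\Delta$, let $Y=1+G-\Delta\ge1$. By (3), $P_UY\le Y+r$. Since $e^{-r}(1+r)\le1$,
$$
e^{-r}P_UY\le1+e^{-r}(Y-1). \tag{9}
$$

**(a)** Take $G=2\delta$, so that $Y-1\le4\delta$. The right side of (9) is at most $Y+8\alpha\delta=Y+\rho\delta/2$. Since $|U|\le3\delta$ and $U\le\delta-\Delta$,
$$
e^U\le1+U+U^2\le Y-\delta+9\delta^2\le Y-\delta/2.
$$
Backward induction in (6) now gives $Z\le Y$. Hence $\Delta^+=\Delta+\log Z\le2\delta$ and $U^+\ge-3\delta$.

By (4) and (6),
$$
r^+\ge-\log\big(1+\rho(1-e^{U^+})\big)\ge\rho(e^{U^+}-1)\ge\rho U^+\ge-48\delta\alpha.
$$

It remains to show $U^+\le V+\delta$, which we do by backward induction. Where $U^+\le0$, this is immediate. Where $U^+>0$, the last display gives $r^+>0$, so
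$$
U^+\le\mathcal M_\mu(\bar c+PU^+)\le V+\delta.
$$
Thus $|\Delta^+|\le2\delta$ and $|\log Z|\le4\delta$.

**(b)** Inequality (4) gives $r^+\ge0$. The right side of (9) is at most $Y$, and $Y(\partial)=1+G$. Hence $Z\le Y/(1+G)$, and
$$
\Delta^+\le\Delta+\log(1+G-\Delta)-\log(1+G)\le G-\log(1+G)\le G^2/2.
$$
Since $r\ge0$ and $\Delta^+\ge0$, we have $e^{-1}\le Z\le1$.

**The cost.** Put $q=e^{-r}/(1+\rho)$. Along a trajectory $s_0=s,s_1,\dots$ of $\pi_U$, equation (6) unrolls to
$$
Z(s)=\mathbb E\Big[\prod_{l<\tau(s)}q(s_l)+\frac{\rho}{1+\rho}\sum_{i<\tau(s)}e^{U(s_i)}\prod_{l<i}q(s_l)\Big].
$$
In both cases $r+\log(1+\rho)\ge H^{-5}$, so Lemma 1(b) gives a coin with mean $q$. In case (a) it also gives a coin with mean $e^{U-1}$, which we multiply by $e$. Substituting independent coins into the formula gives the required estimator. ∎

## E Proof of Lemma 5

We have $0\le r\le\Delta\le H^{-3}$. By Lemma 1(a), $r$ has an estimator with values in $[-H^{-3},2H^{-3}]$ at cost $\mathrm{poly}(H)C$. By (3) and (7),
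$$
\Delta(s)=r(s)+\mathbb E\Delta(s'),
$$
where $t$ is uniform on $[0,1]$, $a\sim\pi_U[tP\Delta]$, and $s'$ is the next state.

Define $\mathrm{Est}(s)$ to run one trajectory of this process, with a fresh $t$ at each step, and return the sum of the estimates of $r$ along it. Its output lies in $[-H^{-2},2H^{-2}]$. It draws each action by Lemma 1(d) with $F=P\Delta+H^{-2}$. To estimate $P\Delta$, it calls $\mathrm{Est}$ recursively at a simulated next state. The expected number of recursive calls made directly by one invocation is at most
$$
H\cdot3H^{-2}e^{3H^{-2}}\le1/2.
$$

For the analysis, let calls at recursion depth $d$ return $\Delta$ exactly. By induction, this truncated procedure is unbiased. It makes at most $2^{-i}$ expected calls at depth $i$, so it agrees with the actual procedure with probability at least $1-2^{-d}$.

Letting $d\to\infty$ shows that $\mathrm{Est}$ terminates almost surely, with at most two expected invocations in total. Its outputs are bounded, so it is unbiased. Finally, Lemma 1(d) with $t=1$ samples $\pi_U[P\Delta]=\pi^*$. ∎

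## F Proof of Theorem 1

We first show that Step 1 or Step 2 uses $O(D)$ updates and ends with $r\ge0$ and $\Delta\le G$.

**Step 1.** The initial candidate has the same policy as $U=0$. Its residual is also the same, except that it is larger by $R$ on the last layer. By Lemma 3 and induction, after $j\le K$ lifts,
$$
U\ge-R,\qquad \Delta\le R+\delta-j\eta/2,\qquad r\ge-2\delta e^{-\lambda(U+R)}-jH^{-3}.
$$
The choice of $K$ keeps the bound on $\Delta$ at least $\eta$ before each lift. The estimator of $h$ required by Lemma 3 comes from Lemma 1(b), applied to $\lambda(U+R)+1\ge1$.

We have $\lambda\eta\ge(\log m)/2$, $y^{1/5}\le m\le9y^{1/5}$ and $\delta\le3(\log H)/y$. Therefore
$$
K\le32m\delta+2+\frac{12\log H}{\log m}=O(D).
$$
In this case $y\le2+\log^2H$, so $m^{2m^2}=\mathrm{poly}(H)$.

After the last lift, $\Delta\le\eta$. Hence $U+R\ge3(\log H)/\lambda$, and
$$
r\ge-(2\delta+K)H^{-3}\ge-\frac1{2H}.
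$$
Subtracting $\tau/(2H)$ gives $r\ge0$ and $\Delta\le\eta+1/2\le3/5$.

**Step 2.** Here $48\delta\le\sqrt\delta$ and $y\le\delta^{-3}$. Lemma 4(a) applies at each iteration, and there are $O(1+\log H/\log(1/\delta))=O(D)$ iterations. The final shift gives $r\ge0$ and $\Delta\le3\delta$.

**Step 3.** By Lemma 4(b), each iteration preserves $r\ge0$ and reduces the bound on the gap to $(G+H^{-4})^2/2\le G^2$. After Step 1 there are $O(\log\log H)$ iterations. After Step 2 there are $O(\log(2+D))$. Both counts are $O(D)$, since $D=\Omega(\log H/\log\log H)$ in the case of Step 1.

**Total cost.** There are $O(D)=O(\log H)$ updates, so all ranges remain $O(\log H)\le H$. By Lemmas 2–4, each update multiplies the cost by $\mathrm{poly}(H)$. Lemma 5 then gives a sampler for $\pi^*$ and an estimator of $V=U+\Delta$ at cost $AB^5H^{O(D)}$.

Lemma 1(a), with $\theta=\min\{\delta,1\}$, reduces the range of this estimator to $2\delta$ at a further factor $\mathrm{poly}(H)$. Hoeffding's inequality gives the last claim. ∎

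## G Proof of Lemma 6

Let $x_j(b)$ be the value of a level-$j$ gadget of type $b$ in isolation. Put $g_j=x_j(0)-x_j(1)$, so that $g_0=g\le1$. What follows a block does not depend on what happened inside it, so the values of consecutive blocks add.

**Gaps.** Let $S$ be a sum of $L$ independent uniform signs, and put $f(S)=\Pr(\Theta\le S\mid S)$. A type-0 stage takes ordinary averages, so its block has value $x_j(0)-g_j/2$. In a type-1 stage, the two actions produce the two signs whatever the key is. Its block therefore has value $x_j(0)-\log\mathbb Ee^{g_jf(S)}$. Consequently,
$$
g_{j+1}=J_j\varphi(g_j),\qquad \varphi(x)=\log\mathbb Ee^{x(f(S)-1/2)}.
$$

The variable $f(S)-1/2$ is symmetric. Each value of $S$ has probability at most $L^{-1/2}$, so $|f(S)-1/2|=1/2$ with probability at least $1-n^2/\sqrt L\ge1/2$. Together with Hoeffding's lemma, this gives, for $0\le x\le1$,
$$
\frac{x^2}{20}\le\log\frac{1+\cosh(x/2)}2\le\varphi(x)\le\frac{x^2}8.
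$$
Choose $J_j=\lceil g/(2\varphi(g_j))\rceil$ for $j<k-1$, and $J_{k-1}=\lceil\delta/\varphi(g_{k-1})\rceil$. By induction, $g_j\in[g/2,g]$ for $j<k$, and $\Gamma=g_k\in[\delta,\delta+g]$.

**Length.** Since $\varphi(g_j)\ge g^2/80$, we have $J_j+1\le42/g$ for $j<k-1$, and $J_{k-1}+1\le84(\log H)/g$. The gadget lengths $T_j$ satisfy $L+T_{j+1}\le(J_j+1)(L+T_j)$. Also $42/g\le y^5$ and $y^{5k}\le\sqrt H$. Thus
$$
T_k\le2(L+1)\sqrt H\log H<H-1.
$$

**Intervals.** The layer determines the position in the nested sequence of blocks. At a state inside the top gadget, the value is the sum of the following terms.

- The value of the rest of the innermost block. It lies in $[x_j(1),x_j(0)]$ for some $j<k$ determined by the layer.
- For each unfinished gadget of level $j\ge1$, the value of its blocks that have not begun. It lies in an interval of length at most $g_j$ determined by the layer.

The lengths of these intervals sum to at most $\Gamma+kg\le\delta+(k+1)g\le2\delta$. At $s_1$ the value lies in $[x_k(1),x_k(0)]$, and on the idle layers it is zero. ∎

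## H Proof of Lemma 7

Consider a node at which a stage with level-$j$ outputs begins. Call the subtree of depth $L$ below it a *copy* of the stage. Its type $b$ is a level-$(j+1)$ bit, which other copies may share. Every level-$j$ bit is the output of one path of length $L$ in exactly one copy. Given their types, different copies use independent randomness.

For each copy, the simulation keeps two tables of signs, one for $b=0$ and one for $b=1$. It fills in a path only when the output of that path is requested.

On the first requested path, the signs are independent and uniform under both types. Use the same signs in both tables.

A later path leaves the union of the earlier paths along one new edge. In each table, draw the sign of this edge from its conditional law given that table. Each subsequent edge leaves a node that is on no earlier requested path. Under either type, the signs of these edges are independent and uniform given the past, so again use the same signs in both tables. Finally, draw one fresh $\Theta$ for both tables.

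After $i$ distinct requests, the tables differ on at most $i-1$ edges. The two sums on the $i$th path thus differ by at most $2(i-1)$. Given the past, the two outputs differ with probability at most $2(i-1)/n^2$.

If $i<n$ and the outputs agree, return their common value. Otherwise, read $b$ and return the output from table $b$. The answer always equals the output from table $b$, which was generated with the correct conditional laws. The simulation is therefore exact.

If a copy receives $N$ distinct requests, the probability that it reads its type is at most
$$
\frac2n\mathbb EN+\Pr(N\ge n)\le\frac3n\mathbb EN.
$$
Summing over copies proves the lemma. ∎

## I Proof of Theorem 2

Suppose first that $D\ge10$. Use the instances of Lemma 6 with
$$
p_\pm=\frac12\pm\frac{3\varepsilon}{2\Gamma}\in\Big[\frac18,\frac78\Big].
$$
Their initial values differ by $3\varepsilon$, so an estimate to within $\varepsilon$ distinguishes them.

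Let $\nu_t$ be the midpoint of the interval for layer $t$, with $\nu_{H+1}=0$. The costs lie in $[0,\delta]$, so the Bellman equation gives $|\nu_t-\nu_{t+1}|\le3\delta$. Add $\nu_{t+1}-\nu_t$ to the cost on layer $t$. Then $|V|\le\delta$ and $|c|\le4\delta$, and the added terms are the same in both instances.

Next, replace every state other than $s_1$ and $\partial$ by $M$ copies, and let each transition choose a copy uniformly. Rename the states of each layer by a uniformly random permutation. This changes no values.

Suppose the planner makes at most $Q$ expected calls on every instance. Stopped after $12Q$ calls, it still succeeds with probability at least $2/3$. Unless a copy index repeats, which has probability at most $(12Q)^2/M$, the names that it sees are uniformly random distinct names, which it could generate itself. For large $M$, we thus obtain a level-0 reader that reads at most $12Q$ bits and identifies each instance with probability at least $3/5$.

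Apply Lemma 7 $k$ times. The resulting reader has the same success probability and reads at most $12Q(3/n)^k$ level-$k$ bits in expectation. These bits are independent Bernoulli$(p_\pm)$ variables. Let $\mathrm{kl}$ denote binary relative entropy. The chain rule and the data-processing inequality give
$$
\mathrm{kl}\Big(\frac35,\frac25\Big)\le12Q\Big(\frac3n\Big)^k\mathrm{kl}(p_+,p_-),\qquad \mathrm{kl}(p_+,p_-)\le\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{83\varepsilon^2}{\delta^2}.
$$
Since $n/3\ge H^{1/13}$ and $k\ge D/20$, the stated bound follows for large $H$.

If $D<10$, let the first transition draw $b\sim\mathrm{Bernoulli}(p_\pm)$ with $\Gamma=\delta$. Let the only cost be $\delta(1-b)$, paid at the last step. After the same renaming, each distinct draw of $b$ takes $H$ queries to read. The same inequality gives $Q=\Omega(H\delta^2/\varepsilon^2)$, which suffices. ∎

## J Proof of Corollary 1

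**Upper bound.** Enlarge $\Lambda$ so that $\Lambda\ge\max\{B,1\}$. The Bellman operator is monotone and commutes with constants, so the $N$-step value satisfies $|V_N-N\rho^*|\le2\Lambda$. It follows that $|\rho^*|\le B$, and that every finite-horizon optimal policy has density at most $e^{2B+4\Lambda}$ with respect to $\mu$.

Suppose we know $\hat\rho$ with $|\hat\rho-\rho^*|\le6\Lambda/N$. This holds for $N=1$ and $\hat\rho=0$. On the $N$-step problem, $\hat V=\tau\hat\rho$ satisfies (1) with $\delta=8\Lambda$ and with the other two bounds constant. If $N$ is below the constant horizon that Theorem 1 then requires, append idle steps.

Use Theorem 1 to estimate $V_N$ to within $\Lambda$, and divide by $N$. The new estimate of $\rho^*$ has error at most $3\Lambda/N$, so we may double $N$ and repeat.

After $I=O(\log(1/\varepsilon))$ rounds the error is at most $\varepsilon$, and $N=O(1/\varepsilon)$ throughout. Give each round failure probability $1/(10I)$, and abort it after $10I$ times its bound on the expected cost. The total failure probability is at most $1/5$, and the total cost has the claimed order.

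**Lower bound.** Take the instances of Theorem 2 with $\delta=\min\{\Lambda/2,B/4\}$, accuracy $\delta/4$ and $H=\lfloor\delta/(4\varepsilon)\rfloor$. Identify $\partial$ with $s_1$. The resulting stationary process satisfies the optimality equation with
$$
\rho^*=V(s_1)/H,\qquad \psi=V-\tau\rho^*.
$$
Here $|\psi|\le2\delta\le\Lambda$ and $|c|\le B$. Each call to this process is one call to the episodic instance. An estimate of $\rho^*$ to within $\varepsilon$ gives $V(s_1)$ to within $\delta/4$, so Theorem 2 applies. ∎
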